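# Exact Risk and a Phase Transition for Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized estimators of high-dimensional additive models are understood mainly through upper bounds on their risk. We determine the exact first-order behavior of the estimator of Haris, Simon and Shojaie for least squares loss and independent covariates. Every fitted component behaves like a univariate fit with an inflated noise level and an inflated penalty, and the two inflation factors solve a pair of scalar equations. The result covers Sobolev, Hölder and total variation penalties, with or without shape constraints, and allows the total degrees of freedom to be proportional to the sample size. It yields the range of the oracle property, a sharp threshold for excluding irrelevant covariates, and consistency of generalized cross-validation. For Sobolev penalties we solve the equations and prove a phase transition: the prediction error has an explicit limit below a critical number of components and diverges from that number on.

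## 1 Introduction

We observe responses $y_i\in\mathbb R$ and covariates $\boldsymbol x_i\in[0,1]^p$ from the additive model

$$y_i=\beta^0+\sum_{j=1}^p f_j^0(x_{ij})+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$

where $f_j^0=0$ for $j>s$. Haris, Simon and Shojaie (2019) placed many estimators for this model in one framework, called GSAM. For least squares loss it solves

$$\min_{\beta,f_1,\dots,f_p}\ \frac12\Big\|y-\beta-\sum_j f_j\Big\|_n^2+\lambda_{st}\sum_jP_{st}(f_j)+\lambda_{sp}\sum_j\|f_j\|_n. \tag{2}$$

Here $P_{st}$ is a semi-norm and $\|\cdot\|_n$ is the empirical norm. They recommend the link $\lambda_{sp}=\lambda$, $\lambda_{st}=\lambda^2$. Under a compatibility condition, they bound the risk by a multiple of $s\max(\xi_n,\log p/n)$, where $\xi_n$ is the univariate rate.

This bound suggests that an additive fit costs about as much as $s$ univariate fits. It leaves open what the risk is, how the components disturb one another, and how large $s$ can be before the comparison fails.

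We answer these questions for independent covariates. The other components affect a given component through only two numbers: they raise its noise level from $\sigma$ to $\tau$, and they multiply its penalty by $\kappa$. These numbers satisfy

$$\tau^2=\sigma^2+\text{sum of univariate risks},\qquad \frac1\kappa=1-\frac{\text{sum of univariate degrees of freedom}}{n}.$$

The description holds for all components simultaneously, from fixed $s$ up to $s$ of order $1/\xi_n$. For cubic splines this is $s\asymp n^{4/5}$.

The equations reveal a failure that rate bounds do not show. Take the cubic spline penalty, the recommended link, $\lambda\asymp n^{-2/5}$ and $p=s$. The prediction error then passes from bounded to divergent at

$$s=2\sqrt2\,n\sqrt\lambda .$$

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

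## 2 General Framework for Additive Models

Throughout, the $x_{ij}$ are independent and uniform on $[0,1]$, the errors are independent of them, and $\sigma>0$ is fixed. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. For vectors, $\langle v,w\rangle_n=v^\top w/n$. A function of one covariate is identified with its vector of values when needed.

### 2.1 Structure Inducing Penalties

Let $\mathcal F$ be the space of functions on $[0,1]$ with integral zero and finite total variation $TV$. We study

$$\min_{\beta\in\mathbb R,\ f_j\in\mathcal F}\ \frac12\Big\|y-\beta-\sum_j f_j\Big\|_n^2+\sum_j\big\{J_j(f_j)+\lambda_{sp}\,\mathrm{sd}_n(f_j)\big\}, \tag{3}$$

where $\mathrm{sd}_n(f)=\min_c\|f-c\|_n$ and each $J_j$ is convex. If $J_j=\lambda_{st}P_{st}$ and $P_{st}$ vanishes on constants, this is (2) with the constants moved into the intercept. A general $J_j$ can also encode shape constraints.

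Both $P_{st}$ and $J_j$ may take the value $+\infty$. We assume that they are lower semicontinuous along pointwise convergent sequences with bounded total variation, and that the quantities below are measurable. The prediction error of a minimizer is

$$\mathcal E=(\widehat\beta-\beta^0)^2+\sum_j\|\widehat f_j-f_j^0\|^2 .$$

### 2.2 The Univariate Problem

A *white noise* is a process $W(h)=n^{-1/2}\int h\,d\mathbb B$, $h\in\mathcal F$, where $\mathbb B$ is a Brownian bridge and the integral is defined by parts. Thus $W(h)\sim N(0,\|h\|^2/n)$. Put

$$\Pi_j(h)=J_j(f_j^0+h)-J_j(f_j^0)+\lambda_{sp}\big(\|f_j^0+h\|-\|f_j^0\|\big),$$

and let $h_j=h_j(\tau,\kappa;W)$ minimize

$$\tfrac12\|h\|^2-\tau W(h)+\kappa\,\Pi_j(h). \tag{4}$$

Then $f_j^0+h_j$ is the univariate estimator at noise level $\tau$ with its penalty multiplied by $\kappa$. Its risk, and its degrees of freedom divided by $n$, are

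$$R_j(\tau,\kappa)=\mathbb E\|h_j\|^2,\qquad D_j(\tau,\kappa)=\mathbb E\,W(h_j)/\tau .$$

### 2.3 Relationship to Existing Results

Raskutti, Wainwright and Yu (2012) and Sadhanala and Tibshirani (2019) obtain rates for a growing number of independent covariates. Tan and Zhang (2019) treat (2) under a population compatibility condition, and their fast rate for random designs requires $s=o(\sqrt n)$. Ferrere, Gamboa and Loubes (2026) study dependent designs. These results determine risks up to constants.

The *oracle property* says that a component is estimated as well as if the others were known. Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021) prove it for two-step procedures. Jirak, Meister and Rohde (2026) study asymptotic equivalence for additive regression. These works concern regimes in which the noise level is not inflated.

The form of our two equations is known from linear regression with Gaussian designs (Bayati and Montanari, 2012; Thrampoulidis, Abbasi and Hassibi, 2018). So are phase transitions in the risk (Donoho, Maleki and Montanari, 2011) and risk estimation by generalized cross-validation (Bellec, 2023). Universality theorems extend such formulas to other designs (Montanari and Saeed, 2022; Han and Shen, 2023).

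The closest work is Lahiry and Sur (2024), who treat ridge and lasso with block-dependent features, including basis expansions of additive models. In (3), each block is infinite-dimensional, its penalty is nonseparable and depends on the design, and each component's error tends to zero. We describe every component at its own scale.

Our proof leaves out one covariate at a time, as in the cavity method of El Karoui et al. (2013). It follows a path along which the scalar parameters stay fixed, an idea related to the interpolation of Barbier and Macris (2019). The main new ingredient is a uniform expansion of the leave-one-covariate-out criterion (Lemma B.1).

## 3 Theoretical Results

### 3.1 Definitions and Notation

Limits are taken as $n\to\infty$, with constants $K$ and $\alpha\in(0,2)$ held fixed. Let $\delta=\delta_n\to0$ be the scale of the univariate error. Put $m=n\delta^2$ and assume $m\ge n^{1/K}$. Define

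$$N(h)=\|h\|/\delta+P_{st}(h),\qquad T_B=\{h\in\mathcal F:N(h)\le B\},$$

and let $H(\epsilon,T)$ be the metric entropy of $T$ in $L^2[0,1]$.

**Definition 1 (Regular Penalty).** The penalty is regular if the following hold.

- (P1) $H(\eta\delta,T_1)\le Km\eta^{-\alpha}$ for $0<\eta\le1$.
- (P2) $TV(h)\le K\min(1,m\delta)\,N(h)$ for $h\in\mathcal F$.
- (P3) $0\le\lambda_{sp}\le K\delta$, $TV(f_j^0)\le K$, $J_j(f_j^0)<\infty$, and
$$J_j(f_j^0+h)-J_j(f_j^0)\ge\delta^2\{P_{st}(h)/K-K\}\quad\text{for all } h\in\mathcal F.$$

These conditions are univariate. Section 3.3 verifies them for the usual penalties.

**Definition 2 (Regular Noise).** The errors are regular if they are i.i.d. with mean zero, variance one and a fixed positive density $\varphi$ such that:

- $\varphi$ satisfies a Poincaré inequality;
- the map $v\mapsto L_v=\varphi(\cdot+v)/\varphi$ is locally Lipschitz from $\mathbb R$ into $L^2(\varphi)$.

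Gaussian, logistic and Laplace errors qualify.

**Definition 3 (Calibration).** A bounded sequence of pairs $(\tau,\kappa)\in[\sigma,\infty)\times[1,\infty)$ is calibrated if

$$\tau^2=\sigma^2+\sum_{j\le s}R_j(\tau,\kappa)+o(1),\qquad \kappa=1+\kappa\sum_{j\le s}D_j(\tau,\kappa)+o(1). \tag{5}$$

### 3.2 Main Results

We first fit $s$ covariates, some of which may have $f_j^0=0$.

**Theorem 1 (Decoupling).** *Let $p=s\le K/\delta^2$. Suppose the penalty and the noise are regular and $(\tau,\kappa)$ is calibrated. On an enlarged probability space there are white noises $W_1,\dots,W_s$, not necessarily independent, such that the following hold uniformly over all minimizers of (3).*

*(a) Each component matches its univariate fit:*

$$\max_j\big\|\widehat f_j-f_j^0-h_j(\tau,\kappa;W_j)\big\|=o_P(\delta),$$
$$\max_j\big|\,\|\widehat f_j-f_j^0\|^2-R_j(\tau,\kappa)\big|=o_P(\delta^2).$$

*(b) $\mathcal E=\sum_jR_j(\tau,\kappa)+o_P(s\delta^2)$.*

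*(c) The residual vector $r$ satisfies $\|r\|_n=\tau/\kappa+o_P(1)$ and $\langle z,r\rangle_n=\sigma/\kappa+o_P(1)$.*

**Corollary 1.** *Let $p=s$, with regular penalty and noise.*

1. *If $s\delta^2\to0$, then $(\sigma,1)$ is calibrated. Up to $o_P(\delta^2)$, each component has the same squared error as when all the others are known.*
2. *There is $c>0$ such that a calibrated pair exists whenever $s\delta^2\le c$.*
3. *Under the conditions of Theorem 1 with Gaussian errors, let $\widehat{\mathrm{df}}=\sum_i\partial\widehat y_i/\partial y_i$. Then*
$$\frac{\|r\|_n^2}{(1-\widehat{\mathrm{df}}/n)^2}=\sigma^2+\mathcal E+o_P(1).$$

We next add irrelevant covariates, possibly many more than $n$. Let

$$\Lambda=\sup\big\{(\tau/\kappa)W(h)-\lambda_{st}P_{st}(h):\|h\|\le1\big\}.$$

**Theorem 2 (Irrelevant Covariates).** *Suppose the first $s$ covariates satisfy the conditions of Theorem 1. For $s<j\le p$, let $J_j=\lambda_{st}P_{st}$ with $\lambda_{st}\asymp\delta^2$, and assume $\log p\le m^{1/20}$. Then $\mathbb E\Lambda=O(\delta)$. For every fixed $\epsilon>0$, the following hold with probability tending to one.*

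*(a) If $\lambda_{sp}\ge\mathbb E\Lambda+\epsilon\delta$, every minimizer has $\widehat f_j=0$ for all $j>s$. Theorem 1 then describes the full fit.*

*(b) If $\lambda_{sp}\le\mathbb E\Lambda-\epsilon\delta$ and $p>s$, every minimizer selects an irrelevant covariate.*

### 3.3 Special Cases of GSAM

Fix an integer $k\ge1$. Let $P_{st}(f)$ be $\|f^{(k)}\|$, $\sup|f^{(k)}|$ or $TV(f^{(k-1)})$. Each dominates the last, so two classical bounds apply:

$$H\big(\epsilon,\{h:\|h\|+P_{st}(h)\le1\}\big)\le C\epsilon^{-1/k},$$
$$TV(h)\le C\{\theta^{-1}\|h\|+\theta^{k-1}P_{st}(h)\}\qquad(0<\theta\le1).$$

For the first, see Birman and Solomjak (1967). The second is the interpolation inequality for intermediate derivatives.

If $\delta\ge n^{-k/(2k+1)}$, then $m\ge\delta^{-1/k}$. This gives (P1) with $\alpha=1/k$, and (P2) on taking $\theta=\delta^{1/k}$. Condition (P3) holds for $J_j=\lambda_{st}P_{st}$ when $\lambda_{st}\asymp\delta^2$, $\lambda_{sp}=O(\delta)$ and $\|f_j^0\|+P_{st}(f_j^0)$ is bounded. Splines, trend filtering and the fused lasso are therefore covered.

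One may add to $J_j$ any closed convex shape constraint satisfied by $f_j^0$. One may also let $J_j$ be just the indicator of the nondecreasing functions with a fixed bound on total variation, taking $P_{st}=TV$.

For Sobolev penalties, (5) reduces to one equation. Put $b_k=2k\sin(\pi/2k)$.

**Theorem 3 (Phase Transition).** *Let $P_{st}(f)=\|f^{(k)}\|$, $J_j=\lambda_{st}P_{st}$ and $\delta=n^{-k/(2k+1)}$, with regular noise. Take $\lambda_{sp}=A\delta$ and $\lambda_{st}=A'\delta^2$, where $A\ge0$ and $A'>0$. Suppose $p=s$, $s\delta^2\to\gamma\in(0,\infty)$, and every $f_j^0$ equals a fixed $f^0\ne0$ with $P_0=P_{st}(f^0)<\infty$. Define*

$$\gamma^*=b_k(A'/A)^{1/k}\in(0,\infty],\qquad \nu(d)=\Big(\frac{\gamma}{b_kd}\Big)^{2k}.$$

*(a) If $\gamma<\gamma^*$, the equation*

$$A'^2=\nu(d)^2P_0^2(1-d)^2+\nu(d)\,d\,\frac{A^2+\sigma^2(1-d)^2/\gamma}{2k-(2k-1)d} \tag{6}$$

*has a unique root $d\in(0,1)$, and*

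$$\sigma^2+\mathcal E\ \overset{P}{\longrightarrow}\ \frac{\sigma^2+\gamma A^2/(1-d)^2}{1-(1-\frac1{2k})d}. \tag{7}$$

*(b) If $\gamma\ge\gamma^*$, then $\mathcal E\to\infty$ in probability.*

The critical number of components is $b_kn(\lambda_{st}/\lambda_{sp})^{1/k}$. It depends on neither the signal nor the noise level. Along the linked path, the fit breaks down when $\lambda$ falls to $(s/(b_kn))^k$. The sparsity penalty causes this breakdown, since with $A=0$ the error is bounded for every $\gamma$.

## 4 Conclusion

With independent covariates, a penalized additive fit reduces to univariate fits coupled by two scalars. The coupling disappears when $s\delta^2\to0$. At $s\delta^2\asymp1$ it changes the risk and can make it diverge.

Our results do not cover dependent covariates or other likelihoods. They also do not give the risk when $p\gg\delta^{-2}$ and $\lambda_{sp}$ lies below the threshold of Theorem 2.

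## A Results for a Single Covariate

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-L})$ for every $L$. We write $U=\bar o(b)$ if $|U|\le\eta b$ w.o.p. for each fixed $\eta>0$. These statements are uniform in all indices, so polynomially many can be combined.

Constants may depend on $K,\alpha,\sigma,\varphi$, the bounds on $(\tau,\kappa)$, and $B$ where it appears. The standard tools (D1)–(D4) are stated in Appendix D.

**Lemma A.1 (White Noise Fit).** *There is a random variable $\Omega$, with $\mathbb P(\Omega>C_0x)\le Ce^{-cmx^2}$ for $x\ge1$, such that*

$$|W(h)|\le\Omega\,\delta^2(\|h\|/\delta)^{1-\alpha/2}N(h)^{\alpha/2}\quad\text{whenever }N(h)<\infty. \tag{A.1}$$

*For $(\tau,\kappa)$ in a compact subset of $(0,\infty)^2$:*

1. *every $h$ at which (4) is at most $\delta^2$ satisfies $N(h)\le C(1+\Omega)^C$;*
2. *$h_j$ exists and is unique in $L^2$, and $0\le R_j,D_j\le C\delta^2$;*
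3. *$\|h_j\|^2=R_j+\bar o(\delta^2)$ and $W(h_j)=\tau D_j+\bar o(\delta^2)$.*

*Proof.* Approximating $\mathbb B$ uniformly by smooth functions shows that $W$ is $L^2$-continuous on sets of bounded total variation. By (P1) and Dudley's bound, the supremum of $|W|$ over $\{h\in T_1:\|h\|\le\eta\delta\}$ has mean at most $C\delta^2\eta^{1-\alpha/2}$. It exceeds its mean by $x\delta^2\eta^{1-\alpha/2}$ with probability at most $\exp(-mx^2\eta^{-\alpha}/2)$. A union bound over dyadic $\eta$, applied to $h/N(h)$, gives (A.1).

For (1), put $u=\|h\|/\delta$. By (P3) and (A.1),

$$u^2+N(h)\le C\Omega u^{1-\alpha/2}N(h)^{\alpha/2}+C(1+u),$$

and Young's inequality gives the claim.

Helly's selection theorem now gives existence, and strong convexity gives uniqueness. The upper bounds in (2) follow from (1). Let $h^\circ$ be the deterministic minimizer for $\tau=0$. Adding the two optimality inequalities gives $W(h_j)\ge W(h^\circ)$, so $D_j\ge0$.

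For (3), replacing $W$ by $W+n^{-1/2}\langle\xi,\cdot\rangle$ moves $h_j$ by at most $\tau\|\xi\|/\sqrt n$. Suppose $\|\xi\|\le m^{1/4}$ and both noises have $\Omega\le C_0$. By (1) and (A.1), $\|h_j\|^2$ and $W(h_j)$ then change by $o(\delta^2)$. Gaussian isoperimetry puts each within $\bar o(\delta^2)$ of its median. Their second moments are $O(\delta^4)$, so medians can be replaced by means. ∎

We also record a consequence of convexity. Suppose $g$ minimizes $\frac a2\|h\|^2-\rho W(h)+\Pi_j(h)$ over a convex set, and $g'$ does the same for $(a',\rho')$. Adding the first-order conditions gives

$$\langle ag-a'g',g-g'\rangle\le(\rho-\rho')W(g-g'). \tag{A.2}$$

Split $[0,1]$ into $M=\lceil\delta^{-2}\log^2n\rceil$ equal cells, and let $\bar f$ be the cellwise average of $f$. Call a covariate *balanced* if every cell count is within a factor $1\pm1/\log n$ of $n/M$. By Chernoff's bound, this fails with probability at most $2M\exp(-cm/\log^4n)$. Let $\widehat\Pi_j$ be $\Pi_j$ with $\mathrm{sd}_n$ in place of $\|\cdot\|$.

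**Lemma A.2 (Empirical Norms).** *For a balanced covariate and $f\in\mathcal F$ with $TV(f)\le C$,*

$$\|f-\bar f\|+\|f-\bar f\|_n\le\frac{C\delta}{\log n},\qquad |\langle1,f\rangle_n|+\big|\mathrm{sd}_n(f)-\|f\|\big|\le\frac{C(\|f\|+\delta)}{\log n}.$$

*Moreover, $|\widehat\Pi_j-\Pi_j|\le C\delta^2/\log n$ on their common domain in $T_B$.*

*Proof.* The oscillations of $f$ over the cells sum to at most $TV(f)$, which gives the first bound. Cellwise constant functions satisfy

$$|\langle f,g\rangle_n-\langle f,g\rangle|\le\|f\|\|g\|/\log n,$$

which gives the second.

For the last claim, replace $f_j^0$ and $f_j^0+h$ by their cellwise averages $f$ and $g$. Compare

$$\|g\|-\|f\|=\frac{\langle g-f,g+f\rangle}{\|g\|+\|f\|}$$

with the same identity for $\mathrm{sd}_n$ and the empirical covariance. The difference is at most $C\|g-f\|/\log n$. Multiply by $\lambda_{sp}\le K\delta$. ∎

Call $w\in\mathbb R^n$ *admissible* if $\|w\|_\infty\le m^{0.3}\delta^{-1/2}$.

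**Lemma A.3 (Coupling).** *Let $w,w'$ be deterministic, admissible and orthogonal. There are independent white noises $W,W'$ such that, with probability at least $1-\exp(-m^{1/15})$ for large $n$,*

$$\sup_{h\in T_1}\big|\langle w,h\rangle_n-\|w\|_nW(h)\big|\le C(1+\|w\|_n)\,\delta^2/\log n,$$

*and likewise for $w',W'$.*

*Proof.* Let $I\subseteq\{1,\dots,n\}$. By (P2), $TV\le K(m\delta)^{1/2}$ on $T_1$. Applying (D1) with $x=m^{0.1}$ and integrating by parts gives a white noise $W_I$ with

$$m^{0.3}\delta^{-1/2}\sup_{T_1}\big|\langle1_I,h\rangle_n-\|1_I\|_nW_I(h)\big|\le Cm^{-0.1}\delta^2, \tag{A.3}$$

except with probability $Ce^{-cm^{0.1}}$.

For an admissible $v$, expand its positive and negative parts in base two and discard digits below $1/n$. This leaves $O(\log n)$ terms $\pm2^i1_I$, each of empirical norm at most $\|v\|_n$. By (A.1) and (A.3),

$$\sup_{T_1}|\langle v,h\rangle_n|\le C(\|v\|_n+m^{-0.1})\,\delta^2\log n. \tag{A.4}$$

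Put $\epsilon=\log^{-2}n$. Round the entries of $w,w'$ toward zero onto $\{0\}\cup\{\pm\epsilon(1+\epsilon)^i:i\ge0\}$. The rounding error of $w$ has empirical norm at most $\epsilon(1+\|w\|_n)$, and similarly for $w'$. The rounded pair is constant on each of $O(\log^6n)$ disjoint sets $I$.

Apply (A.3) independently on these sets. On an enlarged space, write the bridge of each set as $|I|^{-1/2}\sum_{i\in I}\mathbb B_i$, with independent bridges $\mathbb B_i$. Define

$$\|w\|_nW(h)=n^{-1}\sum_iw_i\int h\,d\mathbb B_i,$$

and define $W'$ likewise, using a fresh white noise for a zero vector. Orthogonality makes $W$ and $W'$ independent. The rounded parts agree by (A.3). The rounding errors are bounded by (A.4) on the empirical side and by (A.1) on the Gaussian side. ∎

## B Proof of Theorem 1

### B.1 Expanding the Profiled Criterion

Let $e:\mathbb R^n\to\mathbb R$ be deterministic and convex, with $1$-Lipschitz gradient, and invariant under adding constant vectors. For $\varsigma$ in a compact subset of $(0,\infty)$, put

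$$r=\nabla e(\varsigma z),\qquad Z(v)=e(\varsigma z-v)-e(\varsigma z)+r^\top v .$$

The *profile* of $r$ is

$$\psi(u)=\frac1n\sum_i\mathbb E_z[r_i\mid z_i=u].$$

It is nondecreasing, $\varsigma$-Lipschitz and centered under $\varphi$. Write $\langle\cdot,\cdot\rangle_\varphi$ for the inner product of $L^2(\varphi)$. Define $q$ by $q(0)=0$ and

$$q'(u)=\mathbb E[\psi(z_1)-\psi(z_1-u/\varsigma)]=\langle\psi,1-L_{u/\varsigma}\rangle_\varphi .$$

Then $0\le q''\le1$ almost everywhere. By Definition 2, for every $a$ and on every bounded interval,

$$|q''-a|\le C\|\psi-a\varsigma\,\mathrm{id}\|_\varphi . \tag{B.1}$$

**Lemma B.1 (Uniform Expansion).** *For a covariate independent of $z$, and uniformly in $e$,*

$$\sup_{h\in T_B}\Big|\frac{Z(h)}n-\int_0^1q(h(x))\,dx\Big|=\bar o(\delta^2).$$

*Proof.* **The mean.** Let $v$ be the vector of values of $h$. Its entries are i.i.d., centered and bounded. Let $v^{(i)}$ be $v$ with entry $i$ set to zero. Changing variables in $z_i$ and using $\mathbb Ev_i=0$ gives, for $0\le\theta\le1$,

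$$\frac d{d\theta}\mathbb E\,e(\varsigma z-\theta v)=\sum_i\mathbb E\big[\zeta_\theta(z_i)\,\partial_ie(\varsigma z-\theta v^{(i)})\big],$$

where $\zeta_\theta=\mathbb E_v[v_1(1-L_{\theta v_1/\varsigma})]$. Definition 2 gives $\|\zeta_\theta\|_\varphi\le C\delta^2$. Comparison with $\nabla e(\varsigma z-\theta v)$ gives

$$\sum_i\{\partial_ie(\varsigma z-\theta v^{(i)})-r_i\}^2\le4|v|^2 .$$

By Cauchy–Schwarz, the derivative equals

$$n\langle\psi,\zeta_\theta\rangle_\varphi+O(n\delta^3)=n\int h\,q'(\theta h)+O(n\delta^3).$$

Integrating in $\theta$ gives $\mathbb EZ(h)=n\int q(h)+o(m)$.

**Discretization.** Fix $\eta\in(0,1/2)$ and a small $\epsilon>0$ to be chosen. Take an $\eta\delta$-net $\mathcal N\subseteq T_B$ with $\log|\mathcal N|\le C_\eta m$.

For $h\in\mathcal N$, split the cells greedily into runs on which $\bar h$ oscillates by at most $\eta\epsilon$. There are at most $C/(\eta\epsilon)$ runs. Call a run *tall* if $|\bar h|>\epsilon$ somewhere on it. On each tall run, replace $\bar h$ by its value of least modulus there. Then round all values toward zero onto $\{0\}\cup\{\pm\eta\delta(1+\eta)^i:i\ge0\}$. The resulting function $h^\circ$ satisfies

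$$|h^\circ-\bar h|\le3\eta|\bar h|+\eta\delta,$$

and $|h^\circ|\le\epsilon$ off the tall runs.

We have $|Z(v)-Z(v')|\le|v-v'|(|v|+|v'|)$. By Lemma A.2, replacing any member of $T_B$ by the discretization of its net point changes $Z$ and $\mathbb EZ$ by at most $C\eta m$, provided the covariate is balanced. Here $C$ depends on neither $\eta$ nor $\epsilon$.

The *type* of $h^\circ$ lists its tall runs, its values on them, and the number of other cells carrying each grid value. The grid has $O(\log n)$ relevant values, so there are at most $\exp(C_{\eta,\epsilon}\log^2n)$ types. The mean $\mathbb EZ(h^\circ)$ depends only on the type.

**Concentration within a type.** Since $Z\ge0$ has $1$-Lipschitz gradient, $|\nabla Z|^2\le2Z$. Thus $F=\sqrt{2Z}$ is $1$-Lipschitz, has convex sublevel sets, and satisfies $F(v)\le|v|$.

Fix a type. Condition on $z$, and on the indices and positions of the observations in tall runs. All $h^\circ$ of this type now give vectors with the same law, whose random entries are independent and bounded by $\epsilon$. By (D2), the probability that some $F(h^\circ)$, $h\in\mathcal N$, is more than $\eta\sqrt m$ from the conditional median of its type is at most

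$$4|\mathcal N|\exp\{-\eta^2m/(16\epsilon^2)\}.$$

Choose $\epsilon$ so that this is $O(e^{-m})$. W.o.p., values of $Z$ within each type then differ by at most $C\eta m$.

**One representative per type.** Conditionally on $z$, (D2) with bounded entries gives $|Z-\mathbb E_vZ|\le Cm^{3/4}$, except with probability $4e^{-c\sqrt m}$. Since $r$ is orthogonal to constants,

$$\mathbb E_vZ=\mathbb E_v\,e(\varsigma z-v)-e(\varsigma z).$$

This is $C\sqrt m$-Lipschitz in $z$. By (D3), it is within $m^{3/4}$ of $\mathbb EZ$, except with probability $C\exp(-cm^{1/4})$. Take a union bound over types. Since $\eta$ was arbitrary, the lemma follows. ∎

### B.2 A Path of Constrained Problems

Put $a_*=1/\kappa$ and $\rho_*=\tau/\kappa$. Let $B_0$ be the bound in Lemma A.1(1) at $\Omega=C_0$, and fix $B=2B_0$. For $0\le l\le s$, define

$$\sigma_l^2=\sigma^2+\sum_{j>l}R_j,\qquad t_l=1+\kappa\sum_{j>l}D_j .$$

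Thus $\sigma\le\sigma_l\le C$ and $1\le t_l\le C$. *Stage $l$* is the problem

$$\min_{b\in\mathbb R,\ h_j\in T_B}\ \frac1{2t_l}\Big\|\sigma_lz-b-\sum_{j\le l}h_j\Big\|_n^2+\sum_{j\le l}\widehat\Pi_j(h_j). \tag{B.2}$$

Minimizers exist by Helly's theorem. Stage $s$ is (3) with the added constraints $f_j-f_j^0\in T_B$.

Let $e(u)$ be $n$ times the minimum when $\sigma_lz$ is replaced by $u$. This is a Moreau envelope with parameter $t_l\ge1$, so it has the properties required in Section B.1. Its gradient gives

$$r=\nabla e(\sigma_lz)=\Big(\sigma_lz-\widehat b-\sum_{j\le l}\widehat h_j\Big)\Big/t_l. \tag{B.3}$$

Write $e^j$ and $r^j$ for the same objects with $h_j$ fixed at zero. They are independent of covariate $j$. Profiling shows that $\widehat h_j$ minimizes

$$e^j(\sigma_lz-h)/n+\widehat\Pi_j(h)\quad\text{over }T_B, \tag{B.4}$$

and that $r=\nabla e^j(\sigma_lz-\widehat h_j)$. For balanced covariates and every $z$, it follows that

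$$\|r-r^j\|_n\le\|\widehat h_j\|_n\le C\delta. \tag{B.5}$$

**Lemma B.2 (Residual Bound).** *At every stage, w.o.p., all entries of $r$ and $r^j$ have modulus at most $Cm^{1/4}\delta^{-1/2}\log^2n$.*

*Proof.* We treat $r$; the same proof applies with a component omitted. Delete observation $i$ from the loss in (B.2), and replace $\mathrm{sd}_n$ by

$$\mathrm{sd}_{-i}(f)=\Big[n^{-1}\min_c\sum_{i'\ne i}\{f(x_{i'j})-c\}^2\Big]^{1/2}\le\mathrm{sd}_n(f).$$

Choose a minimizer $(\widetilde b,\widetilde h)$ that depends only on the other observations, and put $f_j=f_j^0+\widetilde h_j$. Comparing the two minimizers gives

$$r_i^2\le\Big\{\sigma_lz_i-\widetilde b-\sum_j\widetilde h_j(x_{ij})\Big\}^2+2\sum_jU_j,$$

where $U_j=n\lambda_{sp}\{\mathrm{sd}_n(f_j)-\mathrm{sd}_{-i}(f_j)\}$.

W.o.p. the expression in braces is $O(\log^2n)$. This holds for the errors by (D3). For $\widetilde b$, apply Lemma A.3 with the indicator of the other observations, and use $s\delta^2\le K$. For the sum, apply Bernstein's inequality conditionally on the other observations.

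Let $Y_j$ be the distance of $f_j(x_{ij})$ from the mean of $f_j$ over the other observations. Then

$$0\le U_j\le\lambda_{sp}\min\{\sqrt n\,Y_j,\ Y_j^2/\mathrm{sd}_{-i}(f_j)\}\le C\sqrt m .$$

Condition on the other observations and apply Lemma A.2 to them. If $\|f_j\|\le\delta$, the first term in the minimum gives $\mathbb EU_j\le C\delta\sqrt m$. Otherwise the second gives $\mathbb EU_j\le C\delta$. The $U_j$ are conditionally independent, so Bernstein's inequality gives $\sum_jU_j\le C\sqrt m(\delta^{-1}+\log^2n)$ w.o.p. ∎

Given the design, let $\psi$ be the profile of $r$ at stage $l$. Define

$$\rho^2=\mathbb E_z\|r\|_n^2,\qquad a=\langle\psi,\mathrm{id}\rangle_\varphi/\sigma_l,\qquad \Delta_l=|\rho-\rho_*|+\|\psi-a_*\sigma_l\,\mathrm{id}\|_\varphi .$$

By Jensen's inequality, the map from $r$ to its profile is a contraction from $(\mathbb E_z\|\cdot\|_n^2)^{1/2}$ to $\|\cdot\|_\varphi$.

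**Lemma B.3 (Self-Improvement).** *There is $\Delta_*\in(0,1)$ such that, uniformly in $l$,*

$$\Delta_l\,1\{\Delta_l\le\Delta_*\}=\bar o(1).$$

*Proof.* Let $q_j$ be the function of Section B.1 built from $e^j$. By (B.5), the profile of $r^j$ is within $C\delta$ of $\psi$. Using (B.1), choose $\Delta_*$ so that on $\{\Delta_l\le\Delta_*\}$:

- $q_j''\ge a_*/2$ on $[-2KB,2KB]$;
- $a$ and $\rho$ are within a factor two of $a_*$ and $\rho_*$.

All conclusions below are asserted on this event. We never condition on it. Lemmas A.3 and B.1 are applied with the relevant variables other than covariate $j$ held fixed, and the resulting events are then intersected with it.

**Step 1: correlations with the errors.** Fix a Lipschitz function $\phi$ and put $w=(\phi(z_i))_i$. Given the design, (D3) applies to $\|r\|_n$ and $\|r\pm w\|_n$. By polarization,

$$\|r\|_n=\rho+\bar o(1),\qquad \langle w,r\rangle_n=\langle\phi,\psi\rangle_\varphi+\bar o(1). \tag{B.6}$$

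By (B.5), the same holds for $r^j$. Write $w=c_jr^j+w'$ with $w'\perp r^j$. Then $c_j=\langle\phi,\psi\rangle_\varphi/\rho^2+\bar o(1)$, and both $r^j$ and $w'$ are admissible by Lemma B.2.

Condition on $z$ and the other covariates, and let $W,W'$ be the white noises of Lemma A.3. If the weights are not admissible, take fresh independent ones. By Lemmas A.2, A.3 and B.1, the criterion (B.4) minus its value at zero is uniformly within $\bar o(\delta^2)$ of

$$\int q_j(h)-\|r^j\|_nW(h)+\Pi_j(h). \tag{B.7}$$

Let $g$ minimize (B.7) over $T_B$. Strong convexity gives $\|\widehat h_j-g\|=\bar o(\delta)$. Since $g$ is independent of $W'$, we have $W'(g)=\bar o(\delta^2)$. By (A.1), also $W'(\widehat h_j)=\bar o(\delta^2)$. Hence

$$\langle w,\widehat h_j\rangle_n=\frac{\langle\phi,\psi\rangle_\varphi}{\rho^2}\langle r^j,\widehat h_j\rangle_n+\bar o(\delta^2). \tag{B.8}$$

**Step 2: the profile is linear.** Taking $\phi=1$ in (B.8) gives

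$$\widehat b=\sigma_l\langle1,z\rangle_n+\bar o(s\delta^2). \tag{B.9}$$

Put $G=\rho^{-1}\sum_{j\le l}\langle r^j,\widehat h_j\rangle_n$, which is bounded w.o.p. by Lemmas A.1 and A.3. Take the inner product of (B.3) with $w$ and sum (B.8) over $j$. This gives

$$(t_l+G/\rho)\langle\phi,\psi\rangle_\varphi=\sigma_l\langle\phi,\mathrm{id}\rangle_\varphi+\bar o(1).$$

The choice $\phi=\mathrm{id}$ yields

$$\rho/a=t_l\rho+G+\bar o(1). \tag{B.10}$$

Consequently $\langle\phi,\psi-a\sigma_l\,\mathrm{id}\rangle_\varphi=\bar o(1)$ for every fixed Lipschitz $\phi$. Centered functions with a bounded Lipschitz constant form a compact subset of $L^2(\varphi)$. Testing against a finite net of this set gives

$$\|\psi-a\sigma_l\,\mathrm{id}\|_\varphi=\bar o(1). \tag{B.11}$$

Let $W_j$ be the white noise coupled to $r^j$ by Lemma A.3. By (B.1) and (B.11), the criterion (B.4) minus its value at zero is uniformly within $\bar o(\delta^2)$ of

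$$\frac a2\|h\|^2-\rho W_j(h)+\Pi_j(h). \tag{B.12}$$

Let $g_j$ minimize (B.12) over $T_B$, and put $S=\sum_{j\le l}\|g_j\|^2$. Then $\|\widehat h_j-g_j\|=\bar o(\delta)$ and $G=\sum_{j\le l}W_j(g_j)+\bar o(1)$.

**Step 3: the second equation.** Let $Z^j$ be the remainder of Section B.1 built from $e^j$. By Lemma B.1 on $T_{2B}$ and (B.11), the convex function $\theta\mapsto Z^j(\theta\widehat h_j)/n$ is within $\bar o(\delta^2)$ of $\frac a2\theta^2\|\widehat h_j\|^2$ on $[0,2]$. Convexity lets us compare derivatives at $\theta=1$:

$$\langle r^j-r,\widehat h_j\rangle_n=a\|\widehat h_j\|^2+\bar o(\delta^2).$$

Taking the inner product of (B.3) with $r$ now gives

$$t_l\rho^2=a\sigma_l^2-\rho G+aS+\bar o(1).$$

With $\tau'=\rho/a$ and (B.10), we obtain

$$\tau'=t_l\rho+G+\bar o(1),\qquad \tau'^2=\sigma_l^2+S+\bar o(1). \tag{B.13}$$

**Step 4: stability.** Put $h_j^*=h_j(\tau,\kappa;W_j)$, and define

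$$G_*=\sum_{j\le l}W_j(h_j^*),\qquad S_*=\sum_{j\le l}\|h_j^*\|^2 .$$

By Lemma A.1(3), calibration and the choice of $\sigma_l,t_l$, the tuple $(\tau,\rho_*,G_*,S_*)$ also satisfies (B.13).

W.o.p. every $h_j^*$ lies in $T_B$. Summing (A.2) and applying Cauchy–Schwarz gives

$$aS+a_*S_*-(a+a_*)\sqrt{SS_*}\le(\rho-\rho_*)(G-G_*)+\bar o(1).$$

Substitute both versions of (B.13), and use the identity

$$(\rho-\rho_*)(\tau'-\tau)=a\tau'^2+a_*\tau^2-(a+a_*)\tau'\tau .$$

The result is

$$t_l(\rho-\rho_*)^2+(a+a_*)\Big\{\sqrt{(\sigma_l^2+S)(\sigma_l^2+S_*)}-\sigma_l^2-\sqrt{SS_*}\Big\}\le\bar o(1).$$

The term in braces is at least $c(\sqrt S-\sqrt{S_*})^2$, because all quantities are bounded and

$$(\sigma_l^2+S)(\sigma_l^2+S_*)-(\sigma_l^2+\sqrt{SS_*})^2=\sigma_l^2(\sqrt S-\sqrt{S_*})^2 .$$

Thus $\rho-\rho_*$ and $S-S_*$ are $\bar o(1)$, and so are $\tau'-\tau$ and $a-a_*$. Together with (B.11), this proves the lemma. ∎

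### B.3 Completing the Proof

At stage $0$, $r=\sigma_0(z-\langle1,z\rangle_n)/t_0$. Calibration gives $\Delta_0=o(1)$.

Suppose all covariates are balanced and $\Delta_{l-1}\le1$. Passing to stage $l$ involves three changes, whose effects on $r$ we measure in $(\mathbb E_z\|\cdot\|_n^2)^{1/2}$.

- Changing the noise level moves $r$ by $O(\delta^2)$, since $\nabla e$ is $1$-Lipschitz.
- Changing the loss weight from $t'$ to $t$ also moves it by $O(\delta^2)$. Indeed, monotonicity of subgradients gives $(r_t-r_{t'})^\top(t'r_{t'}-tr_t)\ge0$, and hence $|r_t-r_{t'}|\le|t-t'|\,|r_{t'}|$.
- Adding component $l$ moves $r$ by $O(\delta)$, by (B.5).

Therefore $\Delta_l\le\Delta_{l-1}+C\delta$.

Fix $\eta\le\Delta_*/2$. By Lemma B.3, w.o.p. no $\Delta_l$ lies in $(\eta,\Delta_*]$. Induction on $l$ gives $\Delta_s\le\eta$. Hence $\Delta_s=\bar o(1)$.

At stage $s$ we may now use (B.12) with $(a_*,\rho_*)$ in place of $(a,\rho)$. Strong convexity and Lemma A.1(3) give (a) for every constrained minimizer. Equations (B.9) and (B.6) give (b) and (c).

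It remains to remove the constraints. Since zero is feasible in (B.4), the criterion (4) at $\widehat h_j$ is at most $\delta^2$ w.o.p. Lemma A.1(1) then gives $N(\widehat h_j)\le B/2$ for every $j$ and every constrained minimizer. By convexity, these minimizers solve (3). If (3) had a minimizer outside the constraints, the segment joining it to a constrained minimizer would contain a constrained minimizer with $\max_jN(h_j)=B$. This is impossible, and the theorem follows. ∎

## C Proofs of the Remaining Results

**Proof of Corollary 1.** Part 1 follows from Lemma A.1(2), and from Theorem 1 applied also with $s=1$.

For part 2, (A.1), (A.2) and dominated convergence show that $R_j$ and $D_j$ are continuous in $(\tau,\kappa)$. If $s\delta^2$ is small, the map

$$(\tau,\kappa)\mapsto\Big(\big(\sigma^2+\textstyle\sum_jR_j\big)^{1/2},\ 1+\kappa\sum_jD_j\Big)$$

sends $[\sigma,2\sigma]\times[1,2]$ into itself. Brouwer's theorem gives a fixed point.

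For part 3, the residual is a $\sigma$-Lipschitz function of $z$ with divergence $\sigma(n-\widehat{\mathrm{df}})$. Theorem 1(c) and Gaussian concentration give $\mathbb E_z\|r\|_n^2=O_P(1)$. By (D4), applied given the design,

$$\langle z,r\rangle_n=\sigma(1-\widehat{\mathrm{df}}/n)+o_P(1).$$

The claim follows from Theorem 1(b), (c) and (5). ∎

**Proof of Theorem 2.** By (A.1) and Young's inequality, $\Lambda\le C(1+\Omega)^C\delta$. Gaussian concentration gives $|\Lambda-\mathbb E\Lambda|\le\epsilon\delta/2$, except with probability $2e^{-cm}$.

Let $r$ be the residual of the fit on the first $s$ covariates. It is independent of the other covariates and orthogonal to constants. With probability tending to one it is admissible, by Lemma B.2. Apply Lemmas A.1–A.3 given $r$, with a union bound over $j>s$. Uniformly in $j>s$ and $h\in T_1$,

$$\langle r,h\rangle_n-\lambda_{sp}\mathrm{sd}_n(h)-\lambda_{st}P_{st}(h)=\rho_*W_j(h)-\lambda_{sp}\|h\|-\lambda_{st}P_{st}(h)+o_P(\delta^2). \tag{C.1}$$

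For (a), let $N(h)=1$ and choose a small fixed $\eta$. If $\|h\|\ge\eta\delta$, the main term in (C.1) is at most $-\epsilon\eta\delta^2/2$, by the bound on $\Lambda$. Otherwise $P_{st}(h)\ge1/2$, and (A.1) bounds the main term by $-\lambda_{st}/4$.

By homogeneity, the left side of (C.1) is negative for every $h\ne0$. The subgradient inequality at the reduced fit then shows that any nonzero irrelevant component makes the criterion strictly larger than its minimum.

For (b), the definition of $\Lambda$ supplies an $h$ with $\|h\|=\delta$ whose main term is at least $\epsilon\delta^2/4$. By (A.1), $N(h)\le C$, so (C.1) applies after rescaling. The reduced fit therefore violates the optimality condition of the full problem. ∎

**Proof of Theorem 3.** Choose an orthonormal basis of the centered $L^2$ functions in which $P_{st}(f)^2=\sum_i\omega_if_i^2$. Periodic functions have finite codimension in the Sobolev space, so the min–max principle gives $\omega_i\sim(\pi i)^{2k}$.

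**The univariate limits.** Fix $\tau,\kappa>0$. Let $f_\mu$ have coefficients

$$\frac{f_i^0+\tau\xi_i/\sqrt n}{1+\mu\omega_i},$$

where the $\xi_i$ are the standard normal coordinates of the white noise. For $\mu=\nu(d)\delta^2$ with $d>0$, Riemann sums give

$$\frac1m\sum_i\frac1{1+\mu\omega_i}\to\frac d\gamma,\qquad \frac1m\sum_i\frac1{(1+\mu\omega_i)^2}\to\Big(1-\frac1{2k}\Big)\frac d\gamma .$$

The squared bias is $o(\mu)$ by dominated convergence. Chebyshev's inequality then gives, in probability,

$$s\|f_\mu-f^0\|^2\to\Big(1-\frac1{2k}\Big)\tau^2d,\qquad sW(f_\mu-f^0)\to\tau d,\qquad \frac{\langle f_\mu-f^0,f^0\rangle}{\delta}\to0,$$

$$\delta^{-4}\mu^2P_{st}(f_\mu)^2\to\nu(d)^2P_0^2+\frac{\nu(d)\,d\,\tau^2}{2k\gamma}.$$

As in Lemmas 3 and 4 of Haris et al. (2019), the first-order conditions for (4) are solved by

$$f^0+h_j=\big(1-\kappa\lambda_{sp}/\|f_{\widehat\mu}\|\big)_+f_{\widehat\mu},\qquad\text{where }\ \widehat\mu\,P_{st}(f_{\widehat\mu})=\kappa\lambda_{st}.$$

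The map $\mu\mapsto\mu P_{st}(f_\mu)$ is continuous and increasing. So $\widehat\mu$ exists with probability tending to one, and $\widehat\mu/\delta^2\to\nu(d)$, where $d>0$ is the unique root of

$$\kappa^2A'^2=\nu(d)^2P_0^2+\frac{\nu(d)\,d\,\tau^2}{2k\gamma}. \tag{C.2}$$

Comparing coefficients gives $N(f_{\widehat\mu}-f_{\nu(d)\delta^2})=o_P(1)$, so the limits above hold at $\widehat\mu$.

The scaling step subtracts a function of norm $\kappa A\delta$ that is asymptotically parallel to $f^0$. It changes $W$ by $o_P(\delta^2)$. By Lemma A.1(3),

$$sR_j\to\Big(1-\frac1{2k}\Big)\tau^2d+\gamma\kappa^2A^2,\qquad sD_j\to d. \tag{C.3}$$

**Part (a).** By (C.3), the pair is calibrated if $\kappa=1/(1-d)$, $\tau^2$ equals the right side of (7), and (C.2) holds. Substitution turns (C.2) into (6).

Let $F(d)$ be the right side of (6). The function $2kd^{2k-1}-(2k-1)d^{2k}$ is increasing on $(0,1)$. Hence $F$ decreases strictly from $\infty$ to $A^2(\gamma/b_k)^{2k}$. A root exists exactly when $\gamma<\gamma^*$, and it is unique. Theorem 1 gives (7).

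**Part (b).** Now $A>0$ and $F>A'^2$ on $(0,1)$. Fix any $\kappa'>1$. For $d\ge1-1/\kappa'$, define

$$\chi=d+\frac1{\kappa'},\qquad \tau'^2=\frac{\sigma^2+\gamma\kappa'^2A^2}{\chi^2-(1-\frac1{2k})d}.$$

The denominator is positive because $\chi\ge\max(1,d)$.

Consider (C.2) with $(\tau',\kappa')$. Its right side equals $\kappa'^2F(d)$ at $d=1-1/\kappa'$ and tends to zero as $d\to\infty$. So it has a solution $d>1-1/\kappa'$, for which $\chi>1$. Set

$$\tau=\chi\tau',\qquad \kappa=\chi\kappa',\qquad \theta=(\chi-1)/\kappa>0 .$$

Add $\frac\theta2\|f-f^0\|^2$ to every $J_j$. The penalty remains regular. Since $1+\kappa\theta=\chi$, the new univariate fit at $(\tau,\kappa)$ is the old one at $(\tau',\kappa')$. By (C.3), the new quantities satisfy

$$sR_j\to\Big(1-\frac1{2k}\Big)\tau'^2d+\gamma\kappa'^2A^2,\qquad sD_j\to d/\chi .$$

The definitions of $\chi$ and $\tau'$ say exactly that $(\tau,\kappa)$ is calibrated. By Theorem 1, the modified estimator has

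$$\sum_j\|\widehat f_j-f^0\|^2\ge\gamma\kappa'^2A^2-o_P(1).$$

Adding a positive multiple of $\sum_j\|f_j-f^0\|^2$ to a criterion cannot increase this sum at a minimizer. The same lower bound therefore holds for the original estimator. Since $\kappa'$ was arbitrary, $\mathcal E\to\infty$ in probability. ∎

## D Some Results from the Literature

Besides Dudley's entropy bound, Bernstein's inequality, and Gaussian concentration and isoperimetry, we use the following.

**(D1)** (Komlós, Major and Tusnády, 1975.) The empirical distribution function $F_N$ of $N$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that, for all $x>0$,

$$\mathbb P\Big(\sup_u\big|N\{F_N(u)-u\}-\sqrt N\,\mathbb B(u)\big|>C\log N+x\Big)\le Ce^{-cx}.$$

**(D2)** (Talagrand, 1996.) If $v$ has independent entries in $[-\epsilon,\epsilon]$ and $F$ is $1$-Lipschitz with convex sublevel sets, then

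$$\mathbb P\big(|F(v)-\operatorname{med}F(v)|>x\big)\le4e^{-x^2/(16\epsilon^2)} .$$

**(D3)** (Ledoux, 2001.) If $z$ has i.i.d. entries satisfying a Poincaré inequality and $F$ is $1$-Lipschitz, then

$$\mathbb P\big(|F(z)-\mathbb EF(z)|>x\big)\le Ce^{-cx},$$

with constants independent of the dimension.

**(D4)** (Bellec and Zhang, 2021.) If $z$ is standard Gaussian and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then

$$\mathbb E\{z^\top F(z)-\operatorname{div}F(z)\}^2=\mathbb E|F(z)|^2+\mathbb E\operatorname{tr}\{(\nabla F(z))^2\}.$$
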